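# Approximation of Shape Functionals by Eigenvalues on Classes of Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex subdomains of prescribed volume $m<|D|$ of a convex body $D\subset\mathbb R^N$, $N\ge2$. We prove that, for fixed $k$ and $p$ with $(N,p)\neq(2,1)$, every nonnegative continuous functional on this class is a uniform limit of $k$-th Dirichlet eigenvalues of elliptic operators of order $2p$ with smooth coefficients. The ellipticity ratio is allowed to grow, and we determine how fast it must do so. To approximate within $\epsilon$ all functionals with values in $[1,2]$ which are $1$-Lipschitz for the volume of the symmetric difference, its logarithm has to be of order exactly $\epsilon^{-(N-1)/2}$. For second order operators in the plane, on the contrary, the uniform limits form a nowhere dense set.

## 1 Introduction

Convexity is a convenient constraint in shape optimization because it gives compactness. On the class $C_m(D)$ of convex subdomains of $D$ with volume $m$, Van Goethem [11] proved that any lower semicontinuous functional bounded from below has a minimizer. His main application concerns the Dirichlet eigenvalues of elliptic operators of order $2p$ with continuous coefficients, which he showed to be continuous on $C_m(D)$.

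An eigenvalue looks like a very special functional, so one may hope to prove more than continuity: inequalities between its values on different domains, or information on the optimal shapes. This paper is about the limits of such an improvement. We show that, unless $(N,p)=(2,1)$, the $k$-th eigenvalues are dense among all nonnegative continuous functionals (Theorem 3.1). Thus any property which they all share, and which passes to uniform limits, already follows from continuity and nonnegativity. Moreover, finitely many simple eigenvalues can be assigned exactly, and independently, on finitely many domains of $C_m(D)$, however much these overlap (Corollary 4.2).

We then prove two lower bounds. The first gives the sharp growth of the ellipticity ratio needed for Lipschitz functionals (Theorem 5.1). The second is an inequality between eigenvalues of different planar domains, valid for all second order operators, which shows that the excluded case is a true exception (Theorem 6.1).

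The prescription of finitely many eigenvalues on one manifold goes back to Colin de Verdière [4]; see He and Wang [8] for the Dirichlet problem. Here one operator has to serve for an infinite-dimensional family of domains. The closest earlier work is that of Camar-Eddine and Seppecher [3], who identified the Mosco limits of second order diffusion energies with Dirichlet forms when $N\ge3$. The qualitative part of Theorem 3.1 for $p=1$ is in the spirit of their theorem, although we do not use it. That planar conduction is more rigid is known in homogenization (see [1]).

We borrow the device of stiff inclusions with soft coatings, used for instance by Khrabustovskyi [9] to prescribe spectral gaps. The family of domains obtained by cutting off caps comes from the entropy estimates of Dudley [6] and Bronshtein [2].

## 2 Preliminary results

Throughout, $N\ge2$, $D\subset\mathbb R^N$ is compact and convex, $0<m<|D|$, and
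$$C_m(D)=\{\Omega\subset D:\ \Omega\text{ open and convex},\ |\Omega|=m\}.$$
This class is compact for the Hausdorff distance, and all its members contain a ball of a fixed radius $\rho>0$ (see [11], Section 3). We denote by $\mathcal F$ the set of continuous functionals $J:C_m(D)\to[0,\infty)$, with the uniform distance.

We write $B(r)$ for the open ball of radius $r$ about the origin, $\|\cdot\|$ for the $L^2(\mathbb R^N)$ norm, and $\nabla^pu=(\partial^\alpha u)_{|\alpha|=p}$. Functions of $H^p_0(\Omega)$ are extended by zero. Positive constants $c,C$ depend at most on $N,p,k,D,m$.

**Definition 2.1.** The class $\mathcal L_p$ consists of the operators
$$Lu=(-1)^p\sum_{|\alpha|=|\beta|=p}\partial^\alpha\big(a_{\alpha\beta}(x)\partial^\beta u\big)$$
whose matrix $a=(a_{\alpha\beta})$ is real, symmetric and measurable, with $\nu I\le a\le\kappa\nu I$ a.e. in $D$ for some $\nu,\kappa>0$. The least such $\kappa$ is the *ellipticity ratio* $\kappa(L)$.

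We put $Q(u,v)=\int a\nabla^pu\cdot\nabla^pv$ and $Q(u)=Q(u,u)$. The eigenvalue $\lambda_k(L,\Omega)$, or $\lambda_k(\Omega)$, is the $k$-th min-max value of $Q(u)/\|u\|^2$ on $H^p_0(\Omega)$.

We shall use the following form of Poincaré's inequality. If a rectangular box $W$ with sides at most $4s$ contains a cube $W'$ of side $s$, then for $0\le q\le p$
$$\|v\|_{L^2(W)}\le C\big(\|v\|_{L^2(W')}+s^q\|\nabla^qv\|_{L^2(W)}\big).\tag{2.1}$$
It follows by approximating $v$ on $W$ by a polynomial of degree less than $q$.

**Lemma 2.2.**

(a) *If $\Omega,\Omega'\in C_m(D)$ and $\Omega'\subset\Omega+B(r)$, then $|\Omega\triangle\Omega'|\le Cr$.*

(b) *For small $\delta>0$ there are at most $\exp(C\delta^{-(N-1)/2})$ domains $\Omega_i\in C_m(D)$, and compact convex sets $A_i$ with $A_i\subset\Omega_i\subset A_i+B(C\delta)$, such that every $\Omega\in C_m(D)$ contains some $A_i+B(\delta)$.*

**Proof.** Since the volumes are equal, $|\Omega\triangle\Omega'|=2|\Omega'\setminus\Omega|$, and (a) follows from Steiner's formula.

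Bronshtein's theorem [2] states that the convex subsets of $D$ can be divided into at most $\exp(C\delta^{-(N-1)/2})$ families of Hausdorff diameter less than $\delta$. Choose $\Omega_i\in C_m(D)$ in each family meeting $C_m(D)$, and let $A_i=\{x:\operatorname{dist}(x,\Omega_i^c)\ge2\delta\}$. This set contains the contraction of $\Omega_i$ with ratio $1-2\delta/\rho$ about the center of an inner ball, so $\Omega_i\subset A_i+B(C\delta)$. If $\Omega$ is in the same family as $\Omega_i$, then $A_i+B(2\delta)\subset\Omega+B(\delta)$. Comparing support functions gives $A_i+B(\delta)\subset\Omega$. ■

By (a) and compactness, $|\Omega\triangle\Omega'|$ induces the Hausdorff topology on $C_m(D)$. Hence, for $J\in\mathcal F$,
$$\omega_J(r):=\sup\{|J(\Omega)-J(\Omega')|:\ |\Omega\triangle\Omega'|\le r\}\to0\quad\text{as }r\to0.$$

Both lower bounds use the following family. We place the origin in the interior of $D$.

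**Lemma 2.3.** *For every large even $n$ there are $r>0$, $h=cn^{-2/(N-1)}$ and unit vectors $\theta_1,\dots,\theta_n$ with the following properties. Put $G=B(r)\cap\operatorname{int}D$ and, for $S\subset\{1,\dots,n\}$,*
$$K_j=\{x\in B(r):x\cdot\theta_j\ge r-h\},\qquad\Omega_S=G\setminus\bigcup_{j\notin S}K_j.$$

(a) *The caps defined like $K_j$, with $4h$ in place of $h$, are pairwise disjoint and contained in $G$.*

(b) *The $K_j$ have a common volume between $ch/n$ and $Ch/n$.*

(c) *If $\#S=n/2$, then $\Omega_S\in C_m(D)$.*

**Proof.** Let $|B(r_0)\cap D|=m$. Since $m<|D|$, there are a unit vector $\theta$ and $r_1>0$ with $r_0\theta+B(3r_1)\subset D$. Choose the $\theta_j$ with $r_0|\theta_j-\theta|<r_1$ and with mutual distances at least $cn^{-1/(N-1)}$.

For $r_0\le r\le r_0+r_1$, the $j$-th cap of height $4h$ lies within distance $\sqrt{8rh}$ of $r\theta_j$. This gives (a) if the constant defining $h$ is small. Since $|K_j|$ is comparable to $h^{(N+1)/2}$, we have (b). Finally, $|G|-\frac n2|K_1|$ is less than $m$ at $r=r_0$ and, for large $n$, greater than $m$ at $r=r_0+r_1$. An intermediate radius gives (c). ■

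## 3 The Approximation Result

**Theorem 3.1.** *Let $(N,p)\ne(2,1)$ and $k\ge1$. For every $J\in\mathcal F$ with $J\le1$ and every small $\delta>0$, there is $L\in\mathcal L_p$ with $C^\infty$ coefficients such that*
$$\sup_{\Omega\in C_m(D)}|\lambda_k(L,\Omega)-J(\Omega)|\le\delta+\omega_J(C\delta),\qquad\log\kappa(L)\le C\delta^{-(N-1)/2}.$$
*In particular, since $L$ may be multiplied by a constant, every $J\in\mathcal F$ is a uniform limit of $k$-th eigenvalues.*

We shall spread a thin, almost rigid tree over each set $A_i$ of Lemma 2.2. The tree contributes one prescribed eigenvalue if it lies inside $\Omega$, and is blocked by the Dirichlet condition if it sticks out. For $N\ge3$ the trees are disjoint. In the plane they cross, and for $p\ge2$ we keep them independent by penalizing $\partial_1\partial_2u$, whose kernel consists of the sums $f(x_1)+g(x_2)$.

**Proposition 3.2.** *Let $(N,p)\ne(2,1)$ and $0<\delta\le\frac12$. Let $A_1,\dots,A_n\subset D$ be nonempty compact convex sets, not necessarily distinct, and let $t_1,\dots,t_n\in[0,1]$. There is $L\in\mathcal L_p$, with $C^\infty$ coefficients depending affinely on $(t_i)$ and with $\kappa(L)\le(n/\delta)^C$, such that for all $\Omega\in C_m(D)$, $l\ge1$ and $t\in[0,1]$:*

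(i) *if at least $l$ indices satisfy $A_i+B(\delta)\subset\Omega$ and $t_i\le t$, then $\lambda_l(\Omega)\le t+\delta$;*

(ii) *if fewer than $l$ indices satisfy $A_i\subset\Omega+B(\delta)$ and $t_i<t$, then $\lambda_l(\Omega)\ge t-\delta$.*

We first describe the construction. In this section $M$ denotes various quantities bounded by $(n/\delta)^C$. Let $\gamma=c_0\delta$, where the small constant $c_0=c_0(N,p)$ is fixed at the end. Let $P$ be the least even integer not less than $n/\gamma$, so that $P\ge4n$, and let $w=1/\lceil\gamma^{-4}\rceil$.

A dilation of space, followed by multiplication of $L$ by a suitable constant, preserves the eigenvalues and $\kappa(L)$. We may thus work in coordinates where $B(\delta)$ has become $B(2\sqrt NP)$ and $D$ lies in a cube of side $M$.

**The trees.** Consider the closed cubes of the lattice $2i(1,\dots,1)+P\mathbb Z^N$ which meet $A_i$. Their edges form a connected graph. Let $T_i$ be a spanning tree of this graph, and put
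$$R_i=T_i\cap\mathbb Z^N,\qquad U_i=R_i+[-\tfrac12,\tfrac12]^N.$$
A point of $T_i$ has at least $N-1$ coordinates congruent to $2i$ modulo $P$, and a vertex has $N$ of them. Therefore:

- a vertex of $T_i$ belongs to no other tree;
- for $N\ge3$ the trees are disjoint;
- for $N=2$ an edge of $T_i$ meets each other tree at most once.

Moreover, $\partial U_i$ lies in the hyperplanes $x_q\equiv2i\pm\frac12\pmod P$. Hence a face of a unit cell $z+[-\frac12,\frac12]^N$, $z\in\mathbb Z^N$, is contained in at most one $\partial U_i$.

For $b\in\mathbb R^n$ put $g_b=\sum_ib_i1_{R_i}$ and $[b]^2=\sum_i\#R_i\,b_i^2$. Since $T_i$ has at most $\#R_i/P$ edges, we have $\sum_{j\ne i}\#(R_i\cap R_j)\le\gamma\,\#R_i$. It follows that
$$(1-\gamma)[b]^2\le\sum_zg_b(z)^2\le(1+\gamma)[b]^2.$$

**The modes.** Let $\psi\in C^{p-1}(\mathbb R)$ be the even function equal to $1$ on $[0,\frac{1-w}2]$, to $0$ on $[\frac{1+w}2,\infty)$, and to a polynomial of degree $2p-1$ in between. Its integer translates form a nonnegative partition of unity. Define
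$$\phi_i(x)=\sum_{z\in R_i}\prod_{q=1}^N\psi(x_q-z_q),\qquad\phi_b=\sum_ib_i\phi_i.$$
Then $\phi_i\in W^{p,\infty}$ has compact support in $A_i+B(2\sqrt NP)$. On the cube $\Pi_z=z+(-\frac{1-w}2,\frac{1-w}2)^N$ we have $\phi_b=g_b(z)$. We write $\Pi=\bigcup_z\Pi_z$. Using Jensen's inequality and $\int|\psi^{(j)}|^2\le Cw^{1-2j}$ for $1\le j\le p$, we obtain
$$(1-C\gamma)[b]\le\|\phi_b\|\le(1+\gamma)[b],\qquad\|\nabla^p\phi_b\|^2\le Cw^{1-2p}[b]^2.\tag{3.1}$$

**The energies.** For $|\alpha|=p$, let $Z_\alpha$ be the largest open set on which $\partial^\alpha\phi_i=0$ for all $i$. Put
$$E_0(u)=\sum_{|\alpha|=p}\int_{Z_\alpha}|\partial^\alpha u|^2.$$
Choose $z^i\in R_i$ with least first coordinate, and let $F_i$ be the box of thickness $w$ between $\Pi_{z^i-e_1}$ and $\Pi_{z^i}$. On $F_i$ the function $\phi_i$ is a polynomial of degree $2p-1$ in $x_1$, and the other $\phi_j$ are constant. The number $\sigma=\int_{F_i}|\partial_1^p\phi_i|^2$ is comparable to $w^{1-2p}$. Put
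$$E_i(u)=\frac1\sigma\int_{F_i}|\partial_1^pu|^2,\qquad b_i(u)=\frac1\sigma\int_{F_i}\partial_1^pu\,\partial_1^p\phi_i.$$
Then
$$E_0(\phi_b)=0,\qquad b_i(\phi_b)=b_i,\qquad E_i(\phi_b)=b_i^2,\qquad E_i(u)\ge b_i(u)^2.\tag{3.2}$$

The main point is that $E_0$ leaves no freedom on $\Pi$ other than the modes $\phi_i$.

**Lemma 3.3.** *For $u\in H^p_0(\operatorname{int}D)$ we have $\|u-\phi_{b(u)}\|_{L^2(\Pi)}\le ME_0(u)^{1/2}$.*

**Proof.** Put $s=E_0(u)^{1/2}$ and let $u_z$ be the mean of $u$ on $\Pi_z$. The functions $u$ and $\phi_i$ are all supported in one cube of side $M$.

*Step 1.* On a slab $\Sigma=\{|x_q-j|<\frac{1-w}2\}$, $j\in\mathbb Z$, all the $\partial_q\phi_i$ vanish. So $\Sigma\subset Z_\alpha$ whenever $\alpha_q\ge1$, and $\|\nabla^{p-1}\partial_qu\|_{L^2(\Sigma)}\le s$. Poincaré's inequality along lines parallel to another axis gives $\|\partial_qu\|_{H^{p-1}(\Sigma)}\le Ms$. Since $\Pi_z$ lies in such a slab for each $q$,
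$$\|u-u_z\|_{H^p(\Pi_z)}\le Ms.\tag{3.3}$$

Call two neighbors $z,z'\in\mathbb Z^N$ *linked* if $1_{R_i}(z)=1_{R_i}(z')$ for all $i$. In that case all the $\phi_i$ are constant on the convex hull $W$ of $\Pi_z\cup\Pi_{z'}$, so $\|\nabla^pu\|_{L^2(W)}\le s$. Applying (2.1) to $u-u_z$, we get
$$|u_z-u_{z'}|\le Ms\qquad\text{for linked }z,z'.\tag{3.4}$$

The next two steps produce $b'\in\mathbb R^n$ such that
$$|u_z-g_{b'}(z)|\le Ms\qquad\text{for all }z.\tag{3.5}$$

*Step 2: the case $N\ge3$.* The $R_i$ are disjoint and connected. Hence (3.4) gives (3.5) on $R=\bigcup R_i$, with $b_i'=u_{z^i}$.

Let $z\notin R$, and note that points of $R$ have at most one odd coordinate. If $z$ has none, then $z+e_1\notin R$, since an edge through $z+e_1$ would contain $z$. If $z$ has exactly one, a step in another direction leads to a point with two. From a point with at least two odd coordinates we can move indefinitely in a third direction without meeting $R$. Thus a chain of at most $M$ linked neighbors joins $z$ to a cell outside the support of $u$, and $|u_z|\le Ms$.

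*Step 3: the case $N=2$, $p\ge2$.* The set $U_i$ is a thin neighborhood of a tree, so $\partial U_i$ is a simple closed polygon made of at most $M$ unit sides. If such a side $e$ separates $z\in R_i$ from $z'\notin R_i$, put $d(e)=u_z-u_{z'}$. We claim that $|d(e)-d(e')|\le Ms$ for consecutive sides $e,e'$. Let $y$ be their common endpoint.

At a corner of any $U_j$, both coordinates are congruent to $2j\pm\frac12$, so no other boundary passes there. If $y$ is a corner of $U_i$, the two remaining unit sides at $y$ therefore separate linked neighbors, and the claim follows from (3.4).

Otherwise $y$ is a corner of no $U_j$. On the four cells around $y$, centered at $z$, $z+e_1$, $z+e_2$, $z+e_1+e_2$, each $1_{R_j}$ then depends on at most one coordinate. So $\partial_1\partial_2\phi_j=0$ for all $j$ on the convex hull $W$ of the four corresponding cubes of $\Pi$. Hence $\|\nabla^{p-2}\partial_1\partial_2u\|_{L^2(W)}\le s$, and (2.1) and (3.3) give $\|\partial_1\partial_2u\|_{L^2(W)}\le Ms$. The claim follows from
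$$\pm\big(d(e)-d(e')\big)=u_{z+e_1+e_2}-u_{z+e_1}-u_{z+e_2}+u_z=\frac1{|\Pi_z|}\int_{\Pi_z}\int_{[0,1]^2}\partial_1\partial_2u(x+\xi)\,d\xi\,dx.$$

Let $b_i'$ be the value of $d$ on one side of $\partial U_i$. Then $|d(e)-b_i'|\le Ms$ along all of $\partial U_i$. No side belongs to two boundaries, so $u_z-g_{b'}(z)$ varies by at most $Ms$ between any two neighbors. As it vanishes outside a cube of side $M$, we obtain (3.5).

*Step 4.* By (3.3) and (3.5), the function $v=u-\phi_{b'}$ satisfies $\|v\|_{H^p(\Pi)}\le Ms$. Integrate by parts $p$ times in $x_1$ in the definition of $b_i(v)$. Since $\partial_1^{2p}\phi_i=0$ on $F_i$, only the traces of $v,\dots,\partial_1^{p-1}v$ on the two faces adjacent to $\Pi$ remain. The trace theorem on these two cubes of $\Pi$ gives $|b_i(u)-b_i'|=|b_i(v)|\le Ms$. We may therefore replace $b'$ by $b(u)$. ■

**Proof of Proposition 3.2.** For a number $\tau$ chosen below, let
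$$Q_0(u)=\tau E_0(u)+\sum_{i=1}^nt_i\,\#R_i\,E_i(u)+w^{2p-1/2}\|\nabla^pu\|^2.$$
The $\phi_i$ are piecewise polynomial on a grid, so $\partial Z_\alpha$ is negligible. Replace the indicator functions of the $Z_\alpha$ and $F_i$ by smooth majorants, bounded by $1$, which differ from them on sets of very small measure. Since the $\nabla^p\phi_i$ are bounded, this can be done independently of $(t_i)$ so that the resulting form $Q$ satisfies
$$Q\ge Q_0,\qquad Q(\phi_b)\le Q_0(\phi_b)+\gamma[b]^2\quad\text{for all }b.$$
Its operator $L$ has smooth coefficients, affine in $(t_i)$, and $\kappa(L)\le M(1+\tau)$.

To prove (i), let $b$ be supported on $l$ of the given indices. Then $\phi_b\in H^p_0(\Omega)$, and (3.1) and (3.2) give $Q(\phi_b)\le(t+C\gamma)\|\phi_b\|^2$. These functions form a space of dimension $l$, so $\lambda_l(\Omega)\le t+C\gamma$.

To prove (ii), we may assume $\lambda_l(\Omega)\le1$. Let $I=\{i:A_i\subset\Omega+B(2\sqrt NP)\}$. In the span of the first $l$ eigenfunctions there is $u$ with $\|u\|=1$ and $b_i(u)=0$ for all $i\in I$ with $t_i<t$. Put $b=b(u)$ and $v=u-\phi_b$. Since $Q_0(u)\le1$, Lemma 3.3 gives $\|v\|^2_{L^2(\Pi)}\le M/\tau$.

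Let $i\notin I$. Every point of $A_i$ is within $\sqrt NP$ of a vertex of $T_i$, so some vertex $z$ has $\Pi_z\cap\Omega=\emptyset$. This vertex lies on no other tree, so $v=-b_i$ on $\Pi_z$. We can therefore fix $\tau\le(n/\delta)^C$, independently of $\Omega$, $l$, $t$ and $(t_i)$, so that
$$\|v\|_{L^2(\Pi)}\le\gamma,\qquad\sum_{i\notin I}\#R_i\,b_i^2\le\gamma.$$

Divide each unit cell into cubes of side $w$. Each of these contains a cube of side $w/2$ lying in $\Pi$. Summing the squares of (2.1), and using (3.1) and $\|\nabla^pu\|\le w^{1/4-p}$, we get
$$\|v\|\le C\gamma+Cw^p\big(w^{1/4-p}+w^{1/2-p}[b]\big)\le C\gamma(1+[b]).$$
As $1\le\|\phi_b\|+\|v\|$, this forces $[b]\ge1-C\gamma$. By (3.2),
$$\lambda_l(\Omega)\ge Q_0(u)\ge t\sum_{i\in I}\#R_i\,b_i^2\ge t\big([b]^2-\gamma\big)\ge t-C\gamma.$$
The constants multiplying $\gamma$ depend only on $N$ and $p$, so a small $c_0$ gives (i) and (ii). ■

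**Proof of Theorem 3.1.** Apply Proposition 3.2 to the sets $A_i$ of Lemma 2.2, each repeated $k$ times, with $t_i=J(\Omega_i)$. The bound on $\kappa(L)$ follows at once.

Let $\Omega\in C_m(D)$. Whenever $A_i\subset\Omega+B(\delta)$ we have $\Omega_i\subset\Omega+B(C\delta)$, and hence $|t_i-J(\Omega)|\le\omega_J(C\delta)$ by Lemma 2.2(a). So (ii) gives the lower bound for $\lambda_k(\Omega)$. At least $k$ indices satisfy $A_i+B(\delta)\subset\Omega$, so (i) gives the upper bound. ■

**Remark 3.4.** For $p=1$ and $N\ge3$ one can take $L=-\operatorname{div}(a\nabla\,\cdot)$ with scalar $a$. It suffices to replace every $Z_\alpha$ by $\bigcap_\beta Z_\beta$, and $|\partial_1u|^2$ by $|\nabla u|^2$ in $E_i$. The intersection contains $\Pi$ and the boxes joining linked neighbors, so (3.2)–(3.4) still hold, and the rest of the proof is unchanged.

## 4 Optimal Domains and Prescribed Eigenvalues

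Our first application shows that the abstract minimum problem of [11] is, up to an additive constant, a monotone limit of eigenvalue problems.

**Corollary 4.1.** *Let $(N,p)\ne(2,1)$ and $k\ge1$. Every lower semicontinuous $J:C_m(D)\to[1,\infty]$ is the pointwise limit of an increasing sequence $\lambda_k(L_j,\cdot)$, where the $L_j\in\mathcal L_p$ have smooth coefficients. Moreover, every nonempty open subset of $C_m(D)$ contains all the minimizers of $\lambda_k(L,\cdot)$ for some such operator $L$.*

**Proof.** Write $J$ as an increasing limit of continuous functionals $J_j\ge1$, and approximate $J_j-2^{-j}$ within $2^{-j-2}$. For the second statement, approximate the Hausdorff distance to a member of the open set. ■

For instance, in $\mathbb R^3$ Newton's resistance to a stream of fixed direction is continuous on $C_m(D)$, by the weak continuity of surface area measures (see [10], Section 4.2). It is therefore a uniform limit of first eigenvalues of operators $-\operatorname{div}(a\nabla\,\cdot)$.

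On finitely many domains the error can be removed.

**Corollary 4.2.** *Let $(N,p)\ne(2,1)$. Let $\Omega_1,\dots,\Omega_q\in C_m(D)$ be distinct, and let $0<\mu_{j1}<\dots<\mu_{jk}$ for each $j$. There is $L\in\mathcal L_p$ with smooth coefficients such that $\lambda_l(L,\Omega_j)=\mu_{jl}$ for all $j\le q$ and $l\le k$.*

**Proof.** We may assume that all $\mu_{jl}<1$. As the volumes are equal, no $\Omega_j$ lies in the closure of another. So there are compact convex sets $A_j$ and $\delta>0$ such that $A_j+B(\delta)\subset\Omega_j$ and $A_j\not\subset\Omega_i+B(\delta)$ for $i\ne j$. Decrease $\delta$ until, for each $j$, the intervals $[\mu_{jl}-\delta,\mu_{jl}+\delta]$ are disjoint subsets of $[0,1]$.

Apply Proposition 3.2 to $k$ copies of each $A_j$, with values $t_{jl}$ in these intervals. The resulting operators $L_t$ satisfy $|\lambda_l(L_t,\Omega_j)-t_{jl}|\le\delta$. Hence the continuous map
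$$t\mapsto\big(\mu_{jl}+t_{jl}-\lambda_l(L_t,\Omega_j)\big)_{j,l}$$
sends the product of the intervals into itself. A Brouwer fixed point gives the result. ■

**Remark 4.3.** On the whole of $C_m(D)$ we prescribe one eigenvalue at a time. We make no claim about approximating different functionals by different eigenvalues of the same operator.

## 5 A Sharp Bound for the Ellipticity Ratio

Let $\mathcal F_1$ be the set of $J:C_m(D)\to[1,2]$ with $|J(\Omega)-J(\Omega')|\le|\Omega\triangle\Omega'|$. Let $\kappa^*(\epsilon)$ be the infimum of the numbers $\kappa$ with the following property: every $J\in\mathcal F_1$ is within uniform distance $\epsilon$ of $\lambda_k(L,\cdot)$ for some $L\in\mathcal L_p$ with $\kappa(L)\le\kappa$.

**Theorem 5.1.** *Let $(N,p)\ne(2,1)$ and $k\ge1$. For small $\epsilon>0$,*
$$c\,\epsilon^{-(N-1)/2}\le\log\kappa^*(\epsilon)\le C\,\epsilon^{-(N-1)/2}.$$

The lower bound is obtained by counting. Since the coefficients may oscillate on arbitrarily small scales, we cannot discretize them. We show instead that the eigenvalues of all the domains $\Omega_S$ of Lemma 2.3 are governed by a single matrix of polynomial size.

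Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$, each with $n/2$ elements, and let $0<\epsilon\le\frac14$. We say that $L$ *selects* $\mathcal T\subset\mathcal S$ if
$$\lambda_k(\Omega_S)\le1+\epsilon\ \text{ for }S\in\mathcal T,\qquad\lambda_k(\Omega_S)\ge1+2\epsilon\ \text{ for }S\in\mathcal S\setminus\mathcal T.$$

**Lemma 5.2.** *The operators of $\mathcal L_p$ with $\kappa(L)\le\kappa$ select at most $\exp\big((\kappa n/\epsilon)^C\big)$ subfamilies of $\mathcal S$.*

**Proof.** Now $M$ denotes various quantities bounded by $(\kappa n/\epsilon)^C$ and independent of $L$ and $S$. Let $L$ select $\mathcal T\ne\emptyset,\mathcal S$. Each $\Omega_S$, $S\in\mathcal S$, contains a ball of radius $\rho$ and lies in $D$, so the min-max principle gives $c/\kappa\le\nu\le C$. We endow $H=H^p_0(G)$ with the scalar product $Q$. Its norm $\|\cdot\|_Q$ is equivalent to the $H^p$ norm up to a factor $M$.

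*Step 1: localization.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put $\chi_j(x)=\chi((r-x\cdot\theta_j)/h)$ and $\chi_0=1-\sum_{j\ge1}\chi_j$. Let $\pi_0$ and $\pi_j$ be the orthogonal projections of $H$ onto
$$H_0=H^p_0(\Omega_\emptyset),\qquad H_j=H^p_0(\Omega_{\{j\}}).$$
Fix $S\in\mathcal T$. For $0\le j\le n$, put $j'=j$ if $j\in S$, and $j'=0$ otherwise. By Lemma 2.3(a),
$$\chi_jH^p_0(\Omega_S)\subset H_{j'}\subset H^p_0(\Omega_S).$$

Let $V_S$ be the span of the first $k$ eigenfunctions of $\Omega_S$. For $u\in V_S$, regard $Lu$ as an element of $V_S$, and define $\zeta_j\in H$, linearly in $u$, by
$$Q(\zeta_j,v)=\int Lu\,\chi_jv+Q(\chi_ju,v)-Q(u,\chi_jv),\qquad v\in H.$$
For $v\in H_{j'}$ the first and third terms cancel. Thus $\chi_ju=\pi_{j'}\zeta_j$, and
$$u=\sum_{j=0}^n\pi_{j'}\zeta_j.\tag{5.1}$$
In the estimates below $\|u\|=1$. Then $\|Lu\|\le2$, $\|u\|_Q\le2$ and $\|\zeta_j\|_Q\le M$.

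*Step 2: a subspace independent of $S$.* The operator $B_jv=\nabla^p(\chi_jv)-\chi_j\nabla^pv$ has order at most $p-1$, and its coefficients are bounded by $M$ in $C^1$. We have
$$Q(\zeta_j,v)=\int Lu\,\chi_jv+\int B_ju\cdot a\nabla^pv-\int a\nabla^pu\cdot B_jv.\tag{5.2}$$
Take a grid of cubes of side $s\le1$. Let $H'$ consist of the $v\in H$ for which $a\nabla^pv$ and all $\partial^\beta v$ with $|\beta|<p$ have mean zero on every cube. Its orthogonal complement $Y$ has dimension $d\le Cs^{-N}$ and does not depend on $S$.

Let $v\in H'$. Poincaré's inequality gives $\|v\|_{H^{p-1}}\le Cs\|v\|_{H^p}$, which controls the first and third terms of (5.2). In the second term we may subtract from $B_ju\in H^1(\mathbb R^N)$ its mean on each cube. Altogether $|Q(\zeta_j,v)|\le Ms\|v\|_Q$, that is,
$$\operatorname{dist}_Q(\zeta_j,Y)\le Ms,\tag{5.3}$$
with $M$ independent of $s$.

*Step 3: the matrix.* Let $y_1,\dots,y_d$ be an orthonormal basis of $Y$. For $\xi\in\mathbb R^{(n+1)d}$ put
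$$f(\xi)=\sum_{j=0}^n\sum_{i=1}^d\xi_{ji}\,\pi_jy_i,\qquad\Theta(\xi)=Q(f(\xi))-(1+2\epsilon)\|f(\xi)\|^2.$$
Let $X_S$ be the coordinate subspace where $\xi_{ji}=0$ for $j\notin S\cup\{0\}$. Then $f(X_S)\subset H^p_0(\Omega_S)$. By the min-max principle, if $S\in\mathcal S\setminus\mathcal T$, then $\Theta$ is negative definite on no $k$-dimensional subspace of $X_S$.

If $S\in\mathcal T$, replace each $\zeta_j$ in (5.1) by its projection onto $Y$. This defines a linear map $u\mapsto\xi(u)$ from $V_S$ to $X_S$. For $\|u\|=1$ we have $|\xi(u)|\le M$ and, by (5.3), $\|f(\xi(u))-u\|_Q\le Ms$. Hence $\Theta(\xi(u))\le-\epsilon+Ms$. Fix $s=(\kappa n/\epsilon)^{-C}$ so that this is at most $-\epsilon/2$. Then $\Theta(\xi)\le-|\xi|^2/M_1$ on a $k$-dimensional subspace of $X_S$, for a fixed $M_1\le(\kappa n/\epsilon)^C$.

Consequently, two of the operators considered select the same family if they have the same $d$ and the matrices of their forms $\Theta$ differ entrywise by less than $1/((n+1)dM_1)$. These matrices have at most $M$ entries, each bounded by $M$. So there are at most $M^M$ families, which proves the lemma. ■

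**Proof of Theorem 5.1.** The upper bound is Theorem 3.1, applied to $J/2$ with $\delta=c\epsilon$.

For the lower bound, let $\mathcal S$ be a maximal family of sets with $n/2$ elements such that $\#(S\triangle S')>n/4$ for $S\ne S'$. By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets differ from a given one in at most $n/4$ elements. Since $\binom n{n/2}\ge2^n/(n+1)$, we have $\#\mathcal S\ge e^{n/10}$ for large $n$.

By Lemma 2.3(b), distinct members satisfy $|\Omega_S\triangle\Omega_{S'}|\ge cn^{-2/(N-1)}$. We choose $n$ even and comparable to $\epsilon^{-(N-1)/2}$, so that this is at least $3\epsilon$. For any $\mathcal T\subset\mathcal S$, the functional
$$J(\Omega)=1+\min\Big\{3\epsilon,\ \inf_{S\in\mathcal T}|\Omega\triangle\Omega_S|\Big\}$$
belongs to $\mathcal F_1$, and an operator approximating it within $\epsilon$ selects $\mathcal T$. For $\kappa>\kappa^*(\epsilon)$, Lemma 5.2 therefore gives $e^{n/10}\log2\le(\kappa n/\epsilon)^C$. As $\log(n/\epsilon)\le C\log n$, we conclude that $\log\kappa\ge cn$. ■

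## 6 Second Order Operators in the Plane

Let now $N=2$ and $p=1$. We number the caps of Lemma 2.3 in their order along the circle, and denote by $S_0$ and $S_1$ the sets of even and odd indices. We show that one of the two interlaced domains $\Omega_{S_0}$, $\Omega_{S_1}$ can always give up a cap at little cost, whatever the ellipticity ratio.

**Theorem 6.1.** *Let $N=2$, $k\ge1$, and let $n>12k$ be as in Lemma 2.3. For every $L\in\mathcal L_1$,*
$$\Big(1-\frac{12k}n\Big)\min_{\substack{\#S=n/2\\S\ne S_0,S_1}}\lambda_k(\Omega_S)\le\max\{\lambda_k(\Omega_{S_0}),\lambda_k(\Omega_{S_1})\}.\tag{6.1}$$

**Proof.** Denote the right-hand side by $\lambda$. Let $\mathbf u$ and $\mathbf v$ be the vectors formed by the first $k$ orthonormal eigenfunctions of $\Omega_{S_0}$ and $\Omega_{S_1}$. Extended by zero, they are continuous on $\mathbb R^2$, and their first components do not vanish inside the respective domains (see [7], Chapter 8). With $e(\mathbf u)=\sum_ia\nabla u_i\cdot\nabla u_i$, we have
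$$\int\big(e(\mathbf u)+e(\mathbf v)+\lambda|\mathbf u|^2\big)\le3k\lambda.\tag{6.2}$$

The function $|\mathbf u|-|\mathbf v|$ is positive on the even caps and negative on the odd ones. Let $O_j$ be the component of $\{|\mathbf u|\ne|\mathbf v|\}$ containing $K_j$. In the sequence $O_1,\dots,O_n$ consecutive terms differ. There is no subsequence $O,O',O,O'$ with $O\ne O'$, because two paths in a disc joining interlaced pairs of boundary points must meet. A sequence on $q$ symbols with these two properties has length at most $2q-1$ (Davenport and Schinzel [5]).

So there are more than $n/2$ distinct components $O_j$. By symmetry we may assume that $|\mathbf u|>|\mathbf v|$ on at least $n/4$ of them. By (6.2), one of these, say $O=O_j$ with $j$ even, satisfies
$$\eta_1+\eta_2\le\frac{12k}n,\qquad\text{where}\quad\eta_1=\frac1\lambda\int_O\big(e(\mathbf u)+e(\mathbf v)\big),\quad\eta_2=\int_O|\mathbf u|^2.$$

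Define $\tilde{\mathbf u}=|\mathbf v|\,\mathbf u/|\mathbf u|$ on $O$, and $\tilde{\mathbf u}=\mathbf u$ elsewhere. The field $(|\mathbf u|-|\mathbf v|)^+\mathbf u/|\mathbf u|$, taken to be zero where $\mathbf u=0$, is a Lipschitz function of $(\mathbf u,\mathbf v)$ and vanishes on $\partial O$. Its restriction to $O$ is therefore in $H^1_0(O)$, so $\tilde{\mathbf u}$ is continuous and belongs to $H^1(\mathbb R^2)$.

Moreover, $\tilde{\mathbf u}$ vanishes outside $\Omega_{S_0}$ and on $K_j$. Hence its components lie in $H^1_0(\Omega_S)$, where $S\neq S_0,S_1$ is obtained from $S_0$ by replacing $j$ with an odd index.

On $O$, put $\mathbf n=\mathbf u/|\mathbf u|$. Since $|\mathbf v|<|\mathbf u|$ there, every directional derivative satisfies
$$|\partial\tilde{\mathbf u}|^2=\big(\partial|\mathbf v|\big)^2+|\mathbf v|^2|\partial\mathbf n|^2\le|\partial\mathbf v|^2+|\partial\mathbf u|^2.$$
Diagonalizing $a(x)$, we get $e(\tilde{\mathbf u})\le e(\mathbf u)+e(\mathbf v)$ a.e. on $O$. Thus, for each unit vector $b\in\mathbb R^k$,
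$$Q(b\cdot\tilde{\mathbf u})\le\lambda(1+\eta_1),\qquad\|b\cdot\tilde{\mathbf u}\|^2\ge1-\eta_2>0.$$
The min-max principle gives
$$\lambda_k(\Omega_S)\le\lambda\,\frac{1+\eta_1}{1-\eta_2}\le\frac\lambda{1-\eta_1-\eta_2},$$
which proves (6.1). ■

**Corollary 6.2.** *Let $N=2$ and $k\ge1$. The functionals of $\mathcal F$ which are uniform limits of eigenvalues $\lambda_k(L,\cdot)$, $L\in\mathcal L_1$, form a nowhere dense subset of $\mathcal F$.*

**Proof.** This set is closed, and its members satisfy (6.1) in place of $\lambda_k$. Let $J\in\mathcal F$ and $\epsilon>0$. By Lemma 2.3(b), we can choose $n$ so large that $J$ oscillates by at most $\epsilon/4$ on the domains $\Omega_S$ with $\#S=n/2$, and that $12k(\max J+\epsilon)/n\le\epsilon/4$.

Add to $J$ a continuous functional with values in $[0,\epsilon]$ which vanishes at $\Omega_{S_0}$ and $\Omega_{S_1}$ and equals $\epsilon$ at the other such domains. The sum violates (6.1), so the set has empty interior. ■

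**Remark 6.3.** Inequality (6.1) involves finitely many domains. It therefore shows that Corollary 4.2 also fails for $(N,p)=(2,1)$, already for the first eigenvalue.
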